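# Estimating Piecewise Monotone Signals on Arbitrary Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider denoising a signal on a weighted directed graph. The signal is nondecreasing along every edge outside an unknown set of small total weight, across which it may drop by any amount. Minami (2020) asked whether an efficient estimator can adapt to such signals on a given graph. We construct one by linear programming. On every weighted acyclic graph it is within a factor $O(\log^3 n)$ of the minimax risk, simultaneously for all violation budgets and all variation bounds above the noise level. Nearly-isotonic regression lacks this property even on a chain.

We also study the stronger goal of competing, signal by signal, with the oracle that knows the partition. On a chain, penalized least squares does so at the optimal price, which answers a second question of Minami. On general acyclic graphs the goal is statistically attainable. However, attaining it in polynomial time would solve a learning problem for noisy disjunctions, on which we show that low-degree polynomials fail.

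**Keywords:** piecewise monotone function, isotonic regression, directed acyclic graph, adaptive minimax estimation, linear programming

## 1 Introduction

Isotonic regression estimates a vector whose coordinates respect a known order. Let $G=([n],E)$, $n\ge2$, be a directed graph without loops or repeated edges, with weights $c_e>0$. We observe

$$y=\theta^*+\xi,\qquad \xi\sim N(0,\sigma^2I_n),$$

with $\sigma$ known. An edge $(i,j)$ expresses the belief that $\theta^*_i\le\theta^*_j$, and we allow some of these beliefs to be wrong. Write $S(\theta)=\{(i,j)\in E:\theta_i>\theta_j\}$ for the edges *violated* by $\theta$. For $S\subseteq E$, put $c(S)=\sum_{e\in S}c_e$ and $K_S=\{\theta:S(\theta)\subseteq S\}$.

**Definition 1.1.** A vector $\theta$ belongs to $\Theta_G(s,\mathcal V)$ if there is $S\subseteq E$ such that $c(S)\le s$, $\theta\in K_S$, and $\max_A\theta-\min_A\theta\le\mathcal V$ on every weakly connected component $A$ of $G-S$.

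Jumps between components are unrestricted. For the chain $1\to\cdots\to n$ with unit weights, $\Theta_G(m-1,\mathcal V/m)$ is the class $\Theta_n(m,\mathcal V)$ of Minami (2020).

The standard method for this problem is *nearly-isotonic regression* (Tibshirani et al., 2011), which minimizes

$$\tfrac12\|y-\theta\|^2+\lambda\sum_{(i,j)\in E}c_{ij}(\theta_i-\theta_j)_+. \tag{1}$$

Minami proved that on a chain it is nearly minimax when the pieces are balanced and satisfy a growth condition. Section 7.2 of that paper poses two questions. Is there an efficient estimator that adapts to piecewise monotone signals on a general graph? On a chain, can the partition be selected by penalized least squares without sieves on the total variation?

Our estimator replaces each coordinate by a probability distribution. For distributions $\mu,\nu$ on $\mathbb R$, let

$$d_+(\mu,\nu)=\sup_t\{\mu((t,\infty))-\nu((t,\infty))\}_+$$

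be the one-sided Kolmogorov distance. For point masses at $\theta_i$ and $\theta_j$ it equals $1\{\theta_i>\theta_j\}$. Integrating over $t$ instead of taking the supremum would give the penalty in (1). Put

$$\ell=\log(en),\qquad h=\sigma/\sqrt n,\qquad B=8\sigma\sqrt\ell .$$

Over distributions $\mu_i$ on $h\mathbb Z\cap[y_i-B-h,\,y_i+B+h]$, minimize

$$\sum_{i=1}^n\int(y_i-x)^2\,d\mu_i(x)+\lambda\sum_{(i,j)\in E}c_{ij}\,d_+(\mu_i,\mu_j). \tag{2}$$

This is a linear program with $O(n^{3/2}\ell^{1/2}+|E|)$ variables and polynomially many constraints. The *lifted estimator* $\tilde\theta_\lambda$ is the vector of means of a minimizer.

### 1.1 Summary of theoretical results

Our main result, stated precisely as Theorem 4.2, is the following.

**Claim 1.2.** On every weighted acyclic graph, the lifted estimator with a data-driven $\lambda$ has worst-case risk over $\Theta_G(s,\mathcal V)$ at most $C\log^3(en)$ times the minimax risk. This holds for all $s\ge0$ and $\mathcal V\ge\sigma$, and the estimator is given neither.

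The constant is absolute. Nothing is assumed about degrees, connectivity, weights, the sizes of the pieces or the growth of the signal.

There are two obstacles. The first is that counting violated edges is a nonconvex penalty. We show, by rounding relative to a reference vector, that (2) is statistically as good as that penalty up to one logarithm (Theorem 4.1). The second is that deleting one edge can release many coordinates, so no universal price per edge exists. We bound the entropy of signals with many violations by the minimax risk itself, using self-similarity in the topological order and in the signal values (Lemma B.1).

Section 5 concerns the *partition oracle*, the least squares estimator that is told which edges to discard. On a chain, a sieve-free estimator is within expected squared distance $O(\sigma^2m\log(en/m))$ of this oracle at every signal with $m$ pieces. On general acyclic graphs, we give evidence that no efficient estimator matches the oracle even up to a small power of $n$. This last conclusion is conditional on the hardness of a learning problem.

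### 1.2 Organization

Section 2 reviews earlier work. Section 3 gives lower bounds, Section 4 analyzes the lifted estimator, and Section 5 treats the partition oracle. Section 6 discusses what remains open. All proofs are in the appendices.

### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean, and risks are not divided by $n$. The minimax risk is $\mathfrak R(\Theta)=\inf_{\hat\theta}\sup_{\theta^*\in\Theta}\mathbb E\|\hat\theta-\theta^*\|^2$. We write $P_S$ for the projection onto $K_S$, and $\hat\theta_S=P_Sy$. For a partition $\Pi$ of $[n]$, $\partial\Pi$ is the set of edges joining different pieces, so the partition oracle is $\hat\theta_{\partial\Pi}$. We also use the bounded subclass

$$\Theta^0_G(s,\mathcal V)=\{\theta\in[0,\mathcal V]^n:c(S(\theta))\le s\}\subseteq\Theta_G(s,\mathcal V).$$

The letter $C$ denotes absolute constants, and $C_d$ may depend on $d$. As is customary, statements about running time ignore the rounding of real inputs and Gaussian samples.

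## 2 Related work

Risk bounds for isotonic regression are known on chains (Zhang, 2002) and lattices (Chatterjee et al., 2018; Han et al., 2019). Deng and Zhang (2020) analyze block estimators on general graphs. These methods estimate a monotone target and cannot follow large downward jumps.

For nearly-isotonic regression on general graphs, Minami (2020) gives algorithms and experiments, Pastukhov (2026) a generalized lasso formulation, and Chatterjee and Ghoshal (2026) pointwise formulas. We know of no earlier minimax guarantee for piecewise monotone signals on general acyclic graphs.

The closest statistical work is by Fan and Guan (2018), on piecewise constant signals on undirected graphs. They show that $\alpha$-expansion, a local search method, retains the risk guarantees of the exact $\ell_0$ penalty. An expansion move inserts one level at a time and pays for its boundary. A monotone signal can have many levels with large boundaries and no violations, so that analysis does not carry over.

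Lifting labels to distributions is a familiar device. Program (2) is an instance of the metric labeling relaxation (Kleinberg and Tardos, 2002; Chekuri et al., 2004) with the asymmetric cost $1\{x>x'\}$. The same cost underlies the linear cut problem (Erbacher et al., 2014). Our rounding uses the correlated sampling of Broder (1997) and Kleinberg and Tardos (2002), and a harmonic sum familiar from random search trees. The new step is to sample between the fractional solution and a reference vector.

We also use the classical link between local entropy and minimax risk (Birgé, 1983; Yang and Barron, 1999), Gaussian sample splitting (Nemirovski, 2000), and penalized model selection (Birgé and Massart, 2001).

## 3 Lower bounds

### 3.1 Minimax lower bound

Theorem 4.2 needs no formula for the minimax risk. For the grid, we record a lower bound that Section 4.3 will match.

**Proposition 3.1.** Let $G$ be the $d$-dimensional grid on $n=N^d$ vertices, $d\ge2$, with unit weights and edges directed toward increasing coordinates. For $s\ge0$ and $\mathcal V\ge\sigma$,

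$$\mathfrak R(\Theta_G(s,\mathcal V))\ge r_*/C_d,\qquad r_*=\min\{n\sigma^2,\ \sigma\mathcal V(n^{1-1/d}+s)\}.$$

### 3.2 Lower bound for nearly-isotonic regression

Minami suggested (1) as a candidate for general graphs. Without further assumptions it loses a power of $n$, however it is tuned.

**Proposition 3.2.** On the chain with unit weights, let $\theta^*=(n\sigma,0,\dots,0)$, and let $\hat\theta^{\rm NI}_\lambda$ minimize (1). For all large $n$,

$$\mathbb E\inf_{\lambda\ge0}\|\hat\theta^{\rm NI}_\lambda-\theta^*\|^2\ge\sigma^2\sqrt n/C.$$

This signal lies in $\Theta_G(1,\sigma)$, whose minimax risk has order $\sigma^2n^{1/3}$. Fan and Guan (2018) found the same obstruction for the fused lasso.

## 4 Risk bounds for the lifted estimator

### 4.1 A deterministic inequality

**Theorem 4.1.** Let $G$ be any weighted directed graph, and let $y\in\mathbb R^n$, $\lambda\ge0$ and $S\subseteq E$. For every $a\in K_S$ with $\|y-a\|_\infty\le B$,

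$$\|\tilde\theta_\lambda-a\|^2\le3\lambda c(S)+6\Delta+\sigma^2,$$

where

$$\Delta=\sup_{\theta\in\mathbb R^n}\Big\{\|y-a\|^2-\|y-\theta\|^2-\frac{\lambda}{18\ell}\,c(S(\theta)\setminus S)\Big\}.$$

The quantity $\Delta$ measures how much ordinary vectors can improve on $a$ after paying for their new violations. No fractional solution appears in it.

For example, suppose that $a$ exactly minimizes the nonconvex criterion $\|y-\theta\|^2+\lambda'c(S(\theta))$ and that $\|y-a\|_\infty\le B$. With $S=S(a)$ and $\lambda=18\ell\lambda'$ we have $\Delta=0$, so

$$\|\tilde\theta_\lambda-a\|^2\le54\,\ell\lambda'c(S(a))+\sigma^2.$$

Thus the linear program approximates the minimizer itself.

### 4.2 Adaptation on acyclic graphs

To choose $\lambda$, draw $\omega\sim N(0,\sigma^2I_n)$ and form $y^\pm=y\pm\omega$. These are independent observations of $\theta^*$ with noise level $\sqrt2\sigma$. Let

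$$\Lambda=\{0\}\cup\{2^j\sigma^2/c_e:\ e\in E,\ j\in\mathbb Z,\ n^{-2}\le2^j\le4n\}.$$

For each $\lambda\in\Lambda$, compute the lifted estimator from $y^+$, using $\sqrt2\sigma$ in the definitions of $h$ and $B$. Let $\tilde\theta$ be the candidate closest to $y^-$. This takes polynomial time.

**Theorem 4.2.** For every weighted directed acyclic graph $G$, every $s\ge0$ and every $\mathcal V\ge\sigma$,

$$\sup_{\theta^*\in\Theta_G(s,\mathcal V)}\mathbb E\|\tilde\theta-\theta^*\|^2\ \le\ C\ell^3\,\mathfrak R(\Theta^0_G(s,\mathcal V))\ \le\ C\ell^3\,\mathfrak R(\Theta_G(s,\mathcal V)).$$

There is no additive term for counting edge sets. This matters on dense graphs, where such a term can far exceed the minimax risk. The theorem also covers every acyclic graph representing a given partial order, from its Hasse diagram to its transitive closure, each with its own class.

### 4.3 Applications

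**Corollary 4.3.** In the setting of Proposition 3.1, the worst-case risk of $\tilde\theta$ over $\Theta_G(s,\mathcal V)$ is at most $C_d\ell^4r_*$.

Up to logarithms, $n^{1-1/d}$ violated edges therefore leave the isotonic rate on a grid unchanged.

Theorem 4.1 also gives faster rates at simple signals, even on graphs with cycles. A single vertex counts as a walk below.

**Corollary 4.4.** Let $G$ be any weighted directed graph, and let $\|a-\theta^*\|_\infty\le\sigma$. Suppose that $k$ directed walks cover $[n]$, that $a$ is constant on each walk, and that together they traverse each edge $e$ at most $c_e$ times. For $\lambda\ge360\sigma^2\ell^2$,

$$\mathbb E\|\tilde\theta_\lambda-\theta^*\|^2\le C\{\|a-\theta^*\|^2+\sigma^2k\ell+\lambda c(S(a))\}.$$

On a chain with unit weights, take $\lambda=360\sigma^2\ell^2$. A signal with $k$ constant pieces and $m$ monotone pieces then has risk $O(\sigma^2k\ell+\sigma^2m\ell^2)$. Unlike Theorem 4.7 of Minami (2020), neither the bound nor the tuning depends on the lengths of the pieces.

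## 5 Model selection and the partition oracle

Throughout this section all weights equal one.

### 5.1 The chain

Put $\phi(m)=m\log(en/m)$, and let $\hat S$ minimize

$$\|y-\hat\theta_S\|^2+20\sigma^2\phi(|S|+1)$$

over $S\subseteq E$. Isotonic fits on all intervals, followed by dynamic programming over the number of pieces, find $\hat S$ in $O(n^3)$ operations.

**Theorem 5.1.** On the chain, for every $S$ with $|S|=m-1$ and every $\theta^*\in K_S$,

$$\mathbb E\|\hat\theta_{\hat S}-\hat\theta_S\|^2\le96\,\sigma^2m\log(en/m).$$

So the root risk is at most that of the oracle, with constant one, plus $\sqrt{96\sigma^2\phi(m)}$.

Isotonic regression on a piece of length $n_j$ and variation $\mathcal V_j$ has risk at most $C\{n_j^{1/3}(\sigma^2\mathcal V_j)^{2/3}+\sigma^2\log(en_j)\}$ (Zhang, 2002). If $\sum_j\mathcal V_j\le\mathcal V$, Theorem 5.1 and Hölder's inequality give

$$\mathbb E\|\hat\theta_{\hat S}-\theta^*\|^2\le C\{n^{1/3}(\sigma^2\mathcal V)^{2/3}+\sigma^2\phi(m)\}.$$

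This is the minimax rate identified by Minami (2020), now attained without sieves.

### 5.2 General graphs

Without a limit on computation, the oracle can be matched on any graph. This is a routine consequence of sample splitting.

**Proposition 5.2.** On every directed graph there is an estimator such that, for all $S$ and all $\theta^*\in K_S$,

$$\mathbb E\|\hat\theta-\theta^*\|^2\le6\,\mathbb E\|\hat\theta_S-\theta^*\|^2+C\sigma^2(|S|+1)\ell .$$

An efficient version would solve the following problem.

**Definition 5.3.** Fix $\gamma\in(0,1)$. A sample consists of sets $I_1,\dots,I_w\subseteq[w^2]$ and labels $b_1,\dots,b_w\in\{0,1\}$. It is *structured* if some $H\subseteq[w^2]$ with $|H|\le w^{1-\gamma}$ satisfies $b_i=1\{I_i\cap H\ne\emptyset\}$ for all but at most $w^{1-\gamma}$ indices. An algorithm solves $\mathrm{Refute}_\gamma$ if, for all large $w$:

- it accepts every structured sample with probability at least $2/3$;
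- for any fixed sets, with independent fair coins as labels, it accepts with probability at most $1/3$.

This is the refutation form (Kothari and Livni, 2018) of agnostic learning of sparse disjunctions. Known efficient agnostic learners for disjunctions lose a polynomial factor in the error (Awasthi et al., 2010; see also Diakonikolas et al., 2025).

**Theorem 5.4.** Let $\sigma=1$. Suppose that a randomized polynomial-time algorithm, given an acyclic graph $G$ and $y$, returns $\hat\theta$ with

$$\mathbb E\|\hat\theta-\theta^*\|^2\le Cn^{\gamma/11}\big\{\mathbb E\|\hat\theta_{\partial\Pi}-\theta^*\|^2+(|\partial\Pi|+1)\ell\big\}$$

for every partition $\Pi$ into weakly connected pieces and every $\theta^*\in K_{\partial\Pi}$. Then $\mathrm{Refute}_\gamma$ can be solved in randomized polynomial time.

We conjecture that $\mathrm{Refute}_{1/5}$ cannot. Our evidence is a lower bound in the low-degree framework (see Kunisky et al., 2022). The planted model in its proof resembles the unbalanced expansion problem of Applebaum et al. (2010).

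**Proposition 5.5.** Let $\gamma=1/5$. There are laws $\mathbb P$ and $\mathbb Q$ on samples with the following properties as $w\to\infty$.

1. Under $\mathbb P$, the sample is structured with probability tending to one.
2. Under $\mathbb Q$, the labels are independent fair coins, independent of the sets.
3. Uniformly over polynomials $f$ of degree at most $w^{1/25}$ in the labels and the indicators $1\{j\in I_i\}$,
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

## 6 Discussion

On acyclic graphs, one can adapt efficiently to the amount of violation in the minimax sense. Matching the oracle at every individual signal appears to be computationally harder, although the chain allows both.

### 6.1 Non-Gaussian noise

Theorem 4.1 makes no assumption on the noise, and the bound on $\Delta$ in Appendix B.3 uses only sub-Gaussian tails. Gaussianity enters through the sample splitting and through the minimax risk used as the benchmark.

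### 6.2 Future directions

Theorem 4.2 leaves open the case $\mathcal V<\sigma$ and the case of graphs with cycles. Both restrictions are used in Lemma B.1. We do not know the best power of the logarithm. Program (2) is much larger than (1), so a specialized solver would be useful. Finally, it would be desirable to derive the hardness of $\mathrm{Refute}_\gamma$ from a standard assumption.

## A Proofs in Section 3

### A.1 Proof of Proposition 3.1

Write the grid as $\{0,\dots,N-1\}^d$ and divide it into layers by coordinate sum. Every edge joins consecutive layers, and at most $dN^{d-1}$ edges leave any layer. There are $\lfloor N/2\rfloor$ layers with sum in $[N/2,N-1]$. Each has at least $(N/2d)^{d-1}$ points, since the first $d-1$ coordinates can be chosen freely in $[0,N/2d]$.

Put $p=\lfloor\mathcal V/\sigma\rfloor$ and

$$r=\min\{\lfloor N/2\rfloor,\ p(1+\lfloor s/(dN^{d-1})\rfloor)\}.$$

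Number $r$ consecutive such layers $0,\dots,r-1$. Let each coordinate in layer $k$ range over $\sigma[k\bmod p,\,(k\bmod p)+1]$. Assign $0$ to earlier layers and $\mathcal V$ to later ones. Violations occur only where $k\bmod p$ returns to zero, so there are at most $s$ of them. The class thus contains a cube of side $\sigma$ and dimension at least $r(N/2d)^{d-1}\ge r_*/(C_d\sigma^2)$. Apply Lemma D.1(a). ∎

### A.2 Proof of Proposition 3.2

Take $\sigma=1$ and write $\hat\theta=\hat\theta^{\rm NI}_\lambda$. Optimality gives $y_i-\hat\theta_i=\lambda(g_i-g_{i-1})$, where $g_i\in[0,1]$, $g_0=g_n=0$, and $g_i=1$ if $\hat\theta_i>\hat\theta_{i+1}$. Hence the residuals sum to at most $\lambda$ on any interval.

Let $b=\lfloor\sqrt n\rfloor$, and take $b-1$ disjoint intervals of length $b$ in $\{2,\dots,n\}$. With probability tending to one, $|\xi_1|\le\sqrt b/2$ and at least $b/100$ of the intervals have noise sum at least $2\sqrt b$. Work on this event.

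If $\lambda\le\sqrt b$, the fit sums to at least $\sqrt b$ on each such interval, so each contributes at least $1$ to the loss. If $\lambda>\sqrt b$, there are two cases. Either $\hat\theta_1\le\hat\theta_2$ and the loss is at least $n^2/2$, or $\hat\theta_1=y_1-\lambda$ and the loss is at least $b/4$. ∎

## B Proofs in Section 4

We will repeatedly discard rare events. We have $\Pr(\|\xi\|_\infty>B/2)\le n^{-7}$, and always $\|\tilde\theta_\lambda-y\|_\infty\le B+h$. The loss $\|\tilde\theta_\lambda-\theta^*\|^2$ therefore has $L^2$ norm at most $C\sigma^2n\ell$. By Cauchy–Schwarz,

$$\text{an event of probability }O(n^{-4})\text{ contributes at most }C\sigma^2\text{ to the risk.} \tag{3}$$

### B.1 Proof of Theorem 4.1

Let $\mu$ minimize (2), and write its objective value as $F+\lambda Q$. Put $F_a=\|y-a\|^2$ and $W=\sum_i\int(x-a_i)^2d\mu_i(x)$. By Jensen's inequality, $\|\tilde\theta_\lambda-a\|^2\le W$. Let $U$ be uniform on $(0,1)$.

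**Step 1: A feasible point.** The variable $h\lfloor a_i/h+U\rfloor$ lies in the allowed support of $\mu_i$. It has mean $a_i$ and variance at most $h^2/4$. These variables are ordered whenever the $a_i$ are, so their laws pay no penalty outside $S$. Hence

$$F+\lambda Q\le F_a+\sigma^2/4+\lambda c(S). \tag{4}$$

**Step 2: A monotone random map.** Let $Z_1,Z_2,\dots$ be independent of each other and of $U$, and uniform on an interval containing every $[a_i-2B-h,\,a_i+2B+h]$. For $x\ne b$ in that interval, let $\Psi(x,b)$ be the first $Z_k$ lying between $x$ and $b$. Set $\Psi(b,b)=b$. Then $\Psi(x,b)$ is uniform between $x$ and $b$.

The map $\Psi$ is nondecreasing in both arguments. To see this, let $x\le x'$ and $b\le b'$. The corresponding intervals $[l,r]$ and $[l',r']$ have $l\le l'$ and $r\le r'$. If $\Psi(x,b)>\Psi(x',b')$, then

$$l\le l'\le\Psi(x',b')<\Psi(x,b)\le r\le r'.$$

Both points would lie in both intervals, and each would precede the other in the sequence $(Z_k)$. This is impossible.

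Let $X_i$ be the $U$-quantile of $\mu_i$, and define $\theta'_i=\Psi(X_i,a_i)$. Given $X_i$, the first two moments of $\theta_i'-a_i$ are $(X_i-a_i)/2$ and $(X_i-a_i)^2/3$. Expanding the squares gives

$$\mathbb E\|y-\theta'\|^2=\tfrac12F_a+\tfrac12F-\tfrac16W. \tag{5}$$

**Step 3: Counting new violations.** Fix $(i,j)\in E\setminus S$, so that $a_i\le a_j$. If $\theta_i'>\theta_j'$, monotonicity gives $\Psi(X_i,a_i)>\Psi(X_j,a_i)$. Then some $t\in h\mathbb Z$ satisfies

$$X_j\le t<X_i\qquad\text{and}\qquad\Psi(t,a_i)\ne\Psi(t+h,a_i). \tag{6}$$

For fixed $t$ these two events are independent. The first has probability at most $d_+(\mu_i,\mu_j)$, since $X_i$ and $X_j$ are quantiles at the same level.

We have $X_i\le a_i+2B+h$ and $X_j\ge a_j-2B-h\ge a_i-2B-h$. So only cells $[t,t+h]$ contained in $[a_i-2B-h,\,a_i+2B+h]$ matter. At most one has $a_i$ in its interior, and at most $2B/h+1\le17n$ lie on each side of $a_i$.

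Consider the $r$th cell on one side. The second event in (6) requires a uniform point between $a_i$ and the far end of the cell to fall inside the cell. This has probability at most $1/r$. The probabilities of the second event therefore sum to at most $3+2\log(17n)\le9\ell$. Summing over edges,

$$\mathbb E\,c(S(\theta')\setminus S)\le9\ell Q. \tag{7}$$

**Step 4: Conclusion.** Apply the definition of $\Delta$ to $\theta'$ and take expectations. By (5), (7) and (4),

$$F_a-\Delta\le\tfrac12F_a+\tfrac12(F+\lambda Q)-\tfrac16W\le F_a+\tfrac18\sigma^2+\tfrac12\lambda c(S)-\tfrac16W.$$

Rearranging proves the theorem. ∎

### B.2 Entropy in terms of the minimax risk

In this subsection and the next, $\sigma=1$ and $G$ is acyclic. Number the vertices so that every edge points to a larger index. Write $\Theta^0=\Theta_G^0(s,\mathcal V)$ and $\rho=\mathfrak R(\Theta^0)$.

Since $\mathcal V\ge1$, the class contains the unit segment from $0$ to $n^{-1/2}\mathbf 1$. So $\rho\ge1/C$ by Lemma D.1(a). Let $\mathcal N(\epsilon,\cdot)$ denote the Euclidean covering number.

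**Lemma B.1.** Let $s>0$ and $1\le\mathcal V\le n$. For integers $J,M\ge1$, put $D=JM\rho$. For every $\epsilon>0$,

$$\log\mathcal N\big(\epsilon,\Theta^0_G(Js,M\mathcal V)\big)\le C\ell D\,(1+D/\epsilon^2).$$

*Proof.* **Step 1: One scale.** Put $\epsilon_0=4\sqrt\rho$ and let $\eta\ge\epsilon_0$. Suppose that $k$ points of $\Theta^0$ are pairwise more than $\eta$ apart and lie in a ball of radius $2\eta$. After multiplication by $\epsilon_0/\eta$ they remain in $\Theta^0$.

Rounding an estimator to the nearest rescaled point is wrong only if its loss is at least $\epsilon_0^2/4=4\rho$. So the optimal average testing error among these points is at most $1/4$. Their pairwise Kullback–Leibler divergences are at most $8\epsilon_0^2$. Fano's inequality gives $\log k\le C\rho$.

Consequently $\mathcal N(\eta,\Theta^0)\le e^{C\rho}\mathcal N(2\eta,\Theta^0)$. The diameter of $\Theta^0$ is at most $n^{3/2}$, so $O(\ell)$ halvings give

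$$\log\mathcal N(\epsilon_0,\Theta^0)\le C\rho\ell. \tag{8}$$

Two binary vectors in one ball of radius $\epsilon_0$ differ in at most $64\rho$ coordinates. Hence also

$$\log|\Theta^0\cap\{0,1\}^n|\le C\rho\ell. \tag{9}$$

**Step 2: Splitting the vertices.** Let $\theta\in\Theta_G^0(Js,M\mathcal V)$. From left to right, divide $[n]$ into maximal intervals whose internal violated edges have weight at most $s$. Adding the next vertex to any interval but the last raises this weight above $s$. The edge sets so obtained are disjoint, because their tails lie in different intervals. There are thus at most $J$ intervals.

**Step 3: Splitting the values.** Let $P\ge1$ be an integer. For each interval $I$ and each $r\in\{0,\dots,MP-1\}$, define

$$\theta^{I,r}_i=\min\{(P\theta_i-r\mathcal V)_+,\ \mathcal V\}\qquad(i\in I).$$

Set $\theta_i^{I,r}=0$ before $I$ and $\theta_i^{I,r}=\mathcal V$ after $I$. An edge violated by this vector lies inside $I$ and is violated by $\theta$. So $\theta^{I,r}\in\Theta^0$. The binary vector $1\{\theta^{I,r}>0\}$ also belongs to $\Theta^0$, since $\mathcal V\ge1$.

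Record the intervals, all these binary vectors, and for each $\theta^{I,r}$ a nearest point in a fixed $\epsilon_0$-net of $\Theta^0$. By (8) and (9), the logarithm of the number of possible records is at most

$$J\log n+CJMP\rho\ell\le C\ell DP.$$

For $i\in I$, let $r(i)$ be the largest $r$ with $\theta_i^{I,r}>0$, or zero if there is none. The record determines $r(i)$, and

$$\theta_i=\big(r(i)\mathcal V+\theta_i^{I,r(i)}\big)/P.$$

Substituting the recorded net points reconstructs $\theta$ with squared error at most $JMP\epsilon_0^2/P^2=16D/P$. Take $P=\lceil16D/\epsilon^2\rceil$. ∎

### B.3 Proof of Theorem 4.2

We apply Lemma D.3 with equal weights, conditionally on $y^+$. Since $\log|\Lambda|\le C\ell$, it suffices to find one $\lambda\in\Lambda$ with risk at most $C\ell^3\rho$. Write $y^+=\theta^*+\zeta$, where $\zeta\sim N(0,2I_n)$. Here $B=8\sqrt{2\ell}$.

**Step 1: The choice of $\lambda$.** Let $A$ be a large absolute constant. If $A\ell^3\rho\ge n$, take $\lambda=0$. That estimator rounds $y^+$ to the grid, so its risk is at most $Cn$.

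Otherwise $1\le A\ell^3\rho<n$. If $E=\emptyset$ or $\mathcal V\ge n$, then $\Theta^0$ contains the cube $[0,1]^n$ or $\prod_i[i-1,i]$, respectively, and so $\rho\ge n/C$. For large $A$ we may therefore assume $E\ne\emptyset$ and $\mathcal V<n$.

If $s<\min_ec_e$, replace $s$ by $\frac12\min_ec_e$. Otherwise replace it by $\max\{c(S):c(S)\le s\}$. Neither class changes, and now $c_e/2\le s\le n^2c_e$ for some $e$. Thus $\Lambda$ contains a value with

$$A\ell^3\rho\le\lambda s\le2A\ell^3\rho. \tag{10}$$

**Step 2: Removing the jumps.** Let $S$ be as in Definition 1.1 for $\theta^*$. Choose a vector $o$, constant on the components of $G-S$, such that $v=\theta^*-o\in[B,B+\mathcal V]^n$. Put $M=\lceil1+2B/\mathcal V\rceil\le C\sqrt\ell$. By (3) we may assume $\|\zeta\|_\infty\le B$, so that $v+\zeta\in[0,M\mathcal V]^n$.

Given $\theta\in\mathbb R^n$, let $\bar\theta$ be $\theta-o$ clipped to $[0,M\mathcal V]^n$. Clipping cannot increase the distance to $v+\zeta$. Therefore

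$$\|y^+-\theta^*\|^2-\|y^+-\theta\|^2\le2\langle\zeta,\bar\theta-v\rangle-\|\bar\theta-v\|^2. \tag{11}$$

Moreover $S(\bar\theta)\subseteq S\cup S(\theta)$. Writing $t=c(S(\theta)\setminus S)$, we get $\bar\theta\in\Theta^0_G(Js,M\mathcal V)$ with $J=\lceil1+t/s\rceil$.

**Step 3: Chaining.** Fix $J$ and put $D=JM\rho$. Take nets $\mathcal M_k$ of $\Theta_G^0(Js,M\mathcal V)$ at radii $2^{-k}\sqrt D$, for $0\le k\le k_*=\lceil\log_2n\rceil$. Lemma B.1 allows $\log|\mathcal M_k|\le C4^k\ell D$.

Since $D\ge J/C$, a Gaussian union bound gives the following with probability at least $1-e^{-5J\ell}$:

$$\langle\zeta,p-v\rangle\le C\sqrt{\ell D}\,\|p-v\|\qquad(p\in\mathcal M_0),$$

$$\langle\zeta,p-p'\rangle\le C2^k\sqrt{\ell D}\,\|p-p'\|\qquad(p\in\mathcal M_k,\ p'\in\mathcal M_{k-1},\ 1\le k\le k_*).$$

Telescope $\bar\theta-v$ along the nearest net points. The $k$th increment has norm at most $3\cdot2^{-k}\sqrt D$, and the final remainder has norm at most $\sqrt D/n$. Hence

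$$\langle\zeta,\bar\theta-v\rangle\le C\sqrt{\ell D}\,(\|\bar\theta-v\|+\sqrt D)+Ck_*D\sqrt\ell+B\sqrt{D/n}.$$

The right side of (11) is therefore at most $CD\ell^{3/2}\le C_1J\rho\ell^2$, where $C_1$ does not depend on $A$. This holds for all $J\ge1$ outside an event of probability $O(n^{-4})$.

**Step 4: Conclusion.** Apply Theorem 4.1 to $y^+$ with $a=\theta^*$. If $A\ge18C_1$, then (10) gives

$$\Delta\le\sup_{t\ge0}\Big\{C_1\rho\ell^2\Big(2+\frac ts\Big)-\frac{\lambda t}{18\ell}\Big\}\le2C_1\rho\ell^2.$$

The loss is then at most $6A\ell^3\rho+12C_1\ell^2\rho+2$. Together with (3), this completes the proof. ∎

### B.4 Proof of Corollary 4.3

By Theorem 4.2, it suffices to show that $\mathfrak R(\Theta_G^0(s,\mathcal V))\le C_d\ell r_*$. The estimator $y$ has risk $n\sigma^2$, so we may assume $r_*<n\sigma^2$. In particular $\mathcal V\le n\sigma$.

For $\theta\in\Theta_G^0(s,\mathcal V)$, telescoping along the $dN^{d-1}$ grid lines gives

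$$\sum_{(i,j)\in E}|\theta_j-\theta_i|=\sum_{(i,j)\in E}(\theta_j-\theta_i)+2\sum_{(i,j)\in E}(\theta_i-\theta_j)_+\le\mathcal V(dN^{d-1}+2s).$$

Use Lemma D.1(e) with $\delta=n^{-3}$, and clip that estimator to $[0,\mathcal V]^n$. ∎

### B.5 Proof of Corollary 4.4

List the walks one after another and keep the first occurrence of each vertex. This orders $[n]$. Let $Z$ be the variable of Lemma D.2 for this order.

Take $S=S(a)$, which contains no edge of the walks. Given $\theta$, put $u=\theta-a$ and $t=c(S(\theta)\setminus S)$. The vector $u$ decreases on at most $t$ steps of the walks, so it has at most $k+t$ monotone pieces in our order. Lemma D.2 gives

$$\begin{aligned}\|y-a\|^2-\|y-\theta\|^2&\le2\|a-\theta^*\|^2+2\langle\xi,u\rangle-\tfrac12\|u\|^2\\&\le2\|a-\theta^*\|^2+20\sigma^2(k+t)\ell+2Z.\end{aligned}$$

Since $\lambda/(18\ell)\ge20\sigma^2\ell$, we obtain $\Delta\le2\|a-\theta^*\|^2+20\sigma^2k\ell+2Z$. Apply Theorem 4.1 on the event $\|\xi\|_\infty\le B/2$, and use (3). ∎

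## C Proofs in Section 5

### C.1 Proof of Theorem 5.1

Put $T=S\cup\hat S$, $\hat m=|\hat S|+1$ and $g=\|y-\hat\theta_S\|^2-\|y-\hat\theta_T\|^2$. We first show that

$$g\le\|P_T\xi\|^2. \tag{12}$$

Let $A$ be a component of $G-T$, and let $\alpha_A$ and $\beta_A$ be the minimum and maximum of $\theta^*$ on $A$. Define $\psi$ by clipping $\hat\theta_T$ to $[\alpha_A,\beta_A]$ on each $A$. If consecutive components $A,A'$ are joined by an edge outside $S$, then $\beta_A\le\alpha_{A'}$. Hence $\psi\in K_S$.

The residuals $y-\hat\theta_T$ sum to zero on each constant block of $\hat\theta_T$ within $A$, so they are orthogonal to $\psi-\hat\theta_T$. It follows that $g\le\|\psi-\hat\theta_T\|^2$. By Lemma D.1(c), we have $\alpha_A+P_T\xi\le\hat\theta_T\le\beta_A+P_T\xi$ on $A$. Thus $|\psi-\hat\theta_T|\le|P_T\xi|$ coordinatewise, which proves (12).

Both $\hat\theta_S$ and $\hat\theta_{\hat S}$ lie in $K_T$. The projection inequality and the definition of $\hat S$ give

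$$\|\hat\theta_S-\hat\theta_T\|^2\le g,\qquad\|\hat\theta_{\hat S}-\hat\theta_T\|^2\le g+20\sigma^2\{\phi(m)-\phi(\hat m)\}.$$

Since $\max(m,\hat m)\le|T|+1\le m+\hat m$, we have $\phi(|T|+1)\le\phi(m)+\phi(\hat m)$. By (12) and Lemma D.2,

$$\|\hat\theta_{\hat S}-\hat\theta_S\|^2\le4g+40\sigma^2\{\phi(m)-\phi(\hat m)\}\le80\sigma^2\phi(m)+4Z.$$

Take expectations. ∎

### C.2 Proof of Proposition 5.2

Use $y^-$ to select among the vectors $P_Sy^+$ by Lemma D.3, with $x_S=1+2|S|\log n$. These weights are admissible because $\sum_Se^{-x_S}=e^{-1}(1+n^{-2})^{|E|}\le1$. If $\theta^*\in K_S$, Lemma D.1(d) gives $\mathbb E\|P_Sy^+-\theta^*\|^2\le2\,\mathbb E\|\hat\theta_S-\theta^*\|^2$. ∎

### C.3 Proof of Theorem 5.4

**Step 1: Pairing.** Pair consecutive examples and keep the pairs with different labels. Let $p$ be their number. If $p<w/8$, accept; under random labels this has probability $o(1)$.

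For a kept pair $v$, write $A_v$ and $A_v'$ for its two sets and $\beta_v$ for the first label. Under random labels, the $\beta_v$ are independent fair coins, given which pairs were kept.

**Step 2: The graph.** In what follows, edges enter a path at its first vertex and leave at its last. The graph has these parts.

- Four directed *anchor paths* $L_0,L_1,U_0,U_1$, each with $w^{10}$ vertices.
- Two binary trees of depth $O(\log w)$, each with leaves indexed by $[w^2]$. The first is directed away from its root, which receives an edge from $L_1$. The second is directed toward its root, which sends an edge to $U_0$.
- For each $v$, a directed path $C_v$ with $w^4$ vertices, and two *gates* $g_v,g'_v$ with $g_v\to C_v\to g_v'$.
- Edges to $g_v$ from the leaves $A_v$ of the first tree, and from $g_v'$ to the leaves $A_v'$ of the second tree.
- Edges from $L_0$ to every tree vertex, gate and path $C_v$, and from each of these to $U_1$.

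Finally, subdivide the tree edges, the edge from $L_1$, the edge to $U_0$, and the edges $g_v\to C_v\to g_v'$. Call the new vertices *switches*. Call tree vertices, gates and switches *auxiliary*. The graph is acyclic, has $n=\Theta(w^{10})$ vertices, and has $O(w^2)$ auxiliary vertices.

Put $\delta=w^{-2}$. Let $\theta^0$ equal $\delta$ on $L_1\cup U_1$, $\delta\beta_v$ on $C_v$, and zero elsewhere. Run the estimator on $y\sim N(\theta^0,I_n)$, and accept if

$$\sum_v\|\hat\theta_{C_v}-\delta\beta_v\mathbf1\|^2\le p/20.$$

**Step 3: Random labels.** The graph does not depend on the $\beta_v$. The two possible means on $C_v$ are at distance one. Guess $\beta_v$ by the mean closer to $\hat\theta_{C_v}$. Each wrong guess contributes at least $1/4$ to the sum.

Given $y$ and the estimator's randomness, the $\beta_v$ are independent, and each guess is wrong with at least the posterior Bayes error. These Bayes errors are independent, with mean $\Pr(N(0,1)>1/2)>0.3$. Two applications of Hoeffding's inequality show that more than $p/4$ guesses are wrong with probability $1-o(1)$. The sum then exceeds $p/16$, and we reject.

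**Step 4: Structured samples.** Let $H$ be as in Definition 5.3. Call a pair *good* if $H$ explains both of its labels. Let $\theta^*$ agree with $\theta^0$ on the anchors and the paths $C_v$, and define it elsewhere as follows.

- In the first tree, it is $\delta$ on the leaves $H$ and their ancestors, and $0$ elsewhere.
- In the second tree, it is $0$ on the leaves $H$ and their ancestors, and $\delta$ elsewhere.
- At the gates, $\theta^*_{g_v}=\delta\,1\{A_v\cap H\ne\emptyset\}$ and $\theta^*_{g'_v}=\delta\,1\{A'_v\cap H=\emptyset\}$.
- Each switch copies its predecessor.

Then $\|\theta^*-\theta^0\|^2=O(w^{-2})$. Up to $o(1)$ in total variation, we may therefore treat $y$ as drawn from $N(\theta^*,I_n)$.

Delete both edges at every switch whose two neighbors have different values, and let $\Pi$ consist of the resulting weak components. Every violated edge has been deleted, so $\theta^*\in K_{\partial\Pi}$. For a good pair, both gates have value $\delta\beta_v$. Hence $|\partial\Pi|=O(w^{1-\gamma}\log w)$.

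**Step 5: The risk of the oracle.** Put $u=\hat\theta_{\partial\Pi}-\theta^*$ and $\eta=w^{-5}\|u\|$. The average of $u$ on any anchor is at most $\eta$ in absolute value. Since the fit is monotone on an anchor, its first value is at most its average and its last value is at least its average. We distinguish three kinds of vertices.

- For a good pair, $C_v$ lies on an undeleted directed path from $L_{\beta_v}$ to $U_{\beta_v}$. So $|u|\le\eta$ on $C_v$.
- Every auxiliary vertex that was not isolated lies on an undeleted path from $L_0$ or $L_1$ to $U_0$ or $U_1$. There $|u|\le\delta+\eta$.
- The remaining vertices form the anchors, the paths of the other pairs, and the isolated switches. On each of these, $u$ is monotone. Let $R$ be the norm of the projection of the noise onto the corresponding product of monotone cones. By Lemma D.1(c), $\mathbb ER^2=O(w^{1-\gamma}\log w)$.

Let $\Xi_1$ be the sum of $|\xi_i|$ over the $O(w^2)$ auxiliary vertices, and $\Xi_2$ the sum over the $O(w^5)$ vertices outside the anchors. The projection inequality gives

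$$\|u\|^2\le\langle\xi,u\rangle\le\delta\,\Xi_1+\|u\|(w^{-5}\Xi_2+R).$$

Thus $\|u\|^2\le2\delta\,\Xi_1+(w^{-5}\Xi_2+R)^2$, and $\mathbb E\|u\|^2=O(w^{1-\gamma}\log w)$.

The assumed estimator therefore has risk $O(w^{10\gamma/11}w^{1-\gamma}\log^2w)=o(w)$. By Markov's inequality, we accept with probability $1-o(1)$. ∎

### C.4 Proof of Proposition 5.5

Put $q=w^{-4/5}\log w$, $\epsilon=w^{-1/5}/2$ and $\kappa=w^{-6/5}/2$. Under both laws the labels are independent fair coins. Under $\mathbb Q$, the entries $A_{ij}=1\{j\in I_i\}$ are independent Bernoulli$(q)$ variables, independent of the labels.

Under $\mathbb P$, draw independent $x_j\sim\text{Bernoulli}(\kappa)$ and let $H=\{j:x_j=1\}$. If $b_i=1$, put $z_i=0$. If $b_i=0$, independently put $z_i=1/\epsilon-1$ with probability $\epsilon$, and $z_i=-1$ otherwise. Given these variables, the $A_{ij}$ are independent Bernoulli$(q(1+z_ix_j))$.

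With probability $1-o(1)$, we have $w^{4/5}/3\le|H|\le w^{4/5}$. An example with label one then misses $H$ with probability at most $w^{-1/3}$. An example with label zero can meet $H$ only if $z_i>0$, and the number of such examples concentrates around $w^{4/5}/4$. So the sample is structured with probability $1-o(1)$.

Now condition on the labels. For a set $\alpha$ of entries, let

$$\chi_\alpha=\prod_{(i,j)\in\alpha}\frac{A_{ij}-q}{\sqrt{q(1-q)}}.$$

These functions form an orthonormal basis under $\mathbb Q$. With $\tau=q/(1-q)$, we have $\mathbb E_{\mathbb P}\chi_\alpha=\tau^{|\alpha|/2}\,\mathbb E\prod_{(i,j)\in\alpha}z_ix_j$. If $(x',z')$ is an independent copy of $(x,z)$, then

$$\sum_{|\alpha|=t}(\mathbb E_{\mathbb P}\chi_\alpha)^2\le\tau^t\,\mathbb E\langle x,x'\rangle^t\ \mathbb E\langle z,z'\rangle^t,$$

because the right side is the corresponding sum of squares over all ordered $t$-tuples of entries.

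Expand each moment according to which of the $t$ indices coincide. There are at most $t^t$ such partitions. In the first moment, each block contributes at most $w^2\kappa^2\le1$. In the second, a block of size one contributes zero. For large $w$, a block of size $r\ge2$ contributes at most $w\epsilon^{-2(r-1)}\le(\sqrt w/\epsilon)^r$. With $D=w^{1/25}$, we conclude that

$$\sum_{1\le|\alpha|\le D}(\mathbb E_{\mathbb P}\chi_\alpha)^2\le\sum_{t\ge1}(\tau D^2\sqrt w/\epsilon)^t=O(w^{-1/50}\log w).$$

Expand $f$ in this basis, apply Cauchy–Schwarz, and average over the labels. ∎

## D Auxiliary lemmas

**Lemma D.1 (Known results).**

(a) If $\Theta$ contains a $k$-dimensional cube of side $\sigma$, then $\mathfrak R(\Theta)\ge\sigma^2k/C$ (Assouad's lemma; see Tsybakov, 2009).

(b) Any test among $k\ge2$ laws with pairwise Kullback–Leibler divergences at most $K$ has average error at least $1-(K+\log2)/\log k$ (Fano's inequality; see Tsybakov, 2009).

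(c) Isotonic regression on a chain preserves the coordinatewise order of its inputs, commutes with adding constants, and equals the data average on each constant block (Robertson et al., 1988). Applied to $N(0,\sigma^2I_k)$, it has expected squared norm at most $\sigma^2\log(ek)$ (Amelunxen et al., 2014).

(d) If $P$ is the projection onto a closed convex set containing $\theta$, then $t\mapsto\|P(\theta+tz)-\theta\|/t$ is nonincreasing on $(0,\infty)$ (Calamai and Moré, 1987, Lemma 2.2).

(e) On the $d$-dimensional grid, $d\ge2$, total variation denoising can be tuned without knowledge of $\theta^*$ so that, with probability at least $1-\delta$, its squared error is at most
$$C_d\Big(\sigma\sum_{(i,j)\in E}|\theta^*_i-\theta^*_j|+\sigma^2\Big)\log(en/\delta)$$
(Hütter and Rigollet, 2016, Theorem 2 and its application to grids).

**Lemma D.2.** On the chain, $Z=\max_{T\subseteq E}\{\|P_T\xi\|^2-10\sigma^2\phi(|T|+1)\}_+$ satisfies $\mathbb EZ\le4\sigma^2$. Also $\langle\xi,u\rangle\le\|u\|\,\|P_T\xi\|$ for every $u\in K_T$.

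*Proof.* The second statement holds for any closed convex cone. For the first, let $m=|T|+1$. Lemma D.1(c) and concavity give $\mathbb E\|P_T\xi\|^2\le\sigma^2\phi(m)$. By Gaussian concentration,

$$\Pr\big\{\|P_T\xi\|>\sigma\sqrt{\phi(m)}+\sigma\sqrt{4\phi(m)+2z}\big\}\le e^{-2\phi(m)-z}.$$

There are at most $e^{\phi(m)}$ sets of this size, and $\sum_{m\le n}e^{-\phi(m)}\le1$. Hence $\Pr(Z>4\sigma^2z)\le e^{-z}$. ∎

**Lemma D.3.** Let $y'\sim N(\theta^*,\tau^2I_n)$, let $v_j$ be finitely many fixed vectors, and suppose that $\sum_je^{-x_j}\le1$. If $\hat\jmath$ minimizes $\|y'-v_j\|^2+8\tau^2x_j$, then for every $k$,

$$\mathbb E\|v_{\hat\jmath}-\theta^*\|^2\le3\|v_k-\theta^*\|^2+16\tau^2(x_k+1).$$

*Proof.* Put $g_j=\langle y'-\theta^*,v_j-v_k\rangle_+/\|v_j-v_k\|$, with $0/0=0$, and let $W=\max_j(g_j^2-2\tau^2x_j)_+$. A union bound gives $\mathbb EW\le2\tau^2$. With $d_j=\|v_j-\theta^*\|$,

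$$d_{\hat\jmath}^2\le d_k^2+2g_{\hat\jmath}\|v_{\hat\jmath}-v_k\|+8\tau^2(x_k-x_{\hat\jmath})\le\tfrac32d_k^2+\tfrac12d_{\hat\jmath}^2+4W+8\tau^2x_k.$$

Rearrange and take expectations. ∎
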